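# DIRECTION OF CAUSATION IN LOGISTIC REGRESSION WITH NETWORK STRUCTURE

Claude

*Autonomous unpublished manuscript*

*Abstract:* Linked individuals may have related class labels because labels and hidden traits create links (selection), or because links change labels (influence). We characterize when the small components of a single sparse network fail to separate these explanations. The network is undirected, with link probabilities of order $1/n$. Influence follows a nondegenerate autologistic model with a bounded linear predictor. An unobserved trait may affect both links and labels, provided that it affects at least one of them through finitely many classes. We prove that the small components of such a model can be reproduced by a selection model if and only if they can be reproduced by a network-based logistic regression (NLR) model with the same interaction and a possibly latent similarity. Outside this exception, one test separates influence from every selection model with a bounded kernel, using neither instruments nor repeated observations. Conversely, each NLR model has a twin influence model with the same small components. Under an explicit bound on the interaction, no test based on the entire network separates the two consistently.

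*Key words and phrases:* Autologistic model, identifiability, latent homophily, logistic regression, network structure.

## 1. Introduction

A social network often helps to predict the class labels of its members, and two kinds of model explain why. In the autologistic actor-attribute model (ALAAM), the network comes first and each label responds to the labels of the neighbors (Besag (1974); Robins, Pattison and Elliott (2001)). In the network-based logistic regression (NLR) model of Zhang et al. (2020), the labels come first and the links respond to them. Zhang et al. compare the two as classifiers and obtain similar accuracies. The models nevertheless disagree about interventions. Changing one label changes other labels in the first model, but not in the second.

Choosing between these explanations is known as the problem of selection versus influence. Shalizi and Thomas (2011) showed that influence is not nonparametrically identified when an unobserved trait affects both links and outcomes. Positive results therefore need additional structure. Steglich, Snijders and Pearson (2010) use panel data and a parametric model. Ver Steeg and Galstyan (2013) derive testable constraints for time series with stationary transitions. Auerbach (2022) and McFowland and Shalizi (2023) adjust for the latent trait when the network reveals enough about it. Wu and Bhattacharya (2024) test conditional independences on a given network, and Clark (2026) develops sensitivity bounds.

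For two scalar variables, the analogous question has a sharp answer. The direction of a linear model with independent noise is identifiable except in the Gaussian case (Shimizu et al. (2006)), and a related result holds for nonlinear models (Hoyer et al. (2009)). We are not aware of a published characterization of the exceptional case for links and labels.

This paper gives such a characterization, and the exceptional case turns out to be the NLR model. We study undirected networks of bounded expected degree through their *census*, that is, the limiting frequencies of their small labeled components. Under conditions (C1)–(C3) below, the census of an ALAAM with latent confounding is compatible with selection if and only if it is compatible with an NLR model. The result holds for every parameter value that meets these conditions, however strong the interaction. The main restriction is (C3): the latent trait may act in an arbitrary bounded way on the links or on the labels, but must act on the other through finitely many classes.

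Several ingredients come from earlier work. The inequalities obeyed by selection models are a form of reflection positivity (Lovász and Szegedy (2006); Freedman, Lovász and Schrijver (2007)). The twin of an NLR model comes from the familiar fact that planting labels reweights a random graph by its partition function (Krzakala and Zdeborová (2009); Coja-Oghlan et al. (2018)). We also use invariant $\sigma$-fields, as in Grebík and Rocha (2022), and a mixed derivative of a logarithm, as in Hoyer et al. (2009). Our contribution is the converse statement: under our conditions, this reweighting is the only way in which influence can pass for selection in the census.

Section 2 defines the models and states the results. Section 3 works through three examples, and Section 4 discusses open questions. The Appendix contains the proofs.

## 2. Selection and Influence Models

### 2.1. Model and notation

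Node $i$ ($1\le i\le n$) has a trait $U_i$, a predictor $X_i=X(U_i)\in\mathbb R^p$, and a label $Y_i\in\{-1,1\}$. The traits are independent, with law $P$ on a standard Borel space $\Omega$. Given the traits, the links $a_{ij}=a_{ji}$, for $i<j$, are independent, with

$$P(a_{ij}=1\mid U_1,\dots,U_n)=\frac{w(U_i,U_j)}{n}. \tag{2.1}$$

The kernel $w$ is measurable, symmetric, nonnegative and bounded. We observe the predictors, the labels and $A=(a_{ij})$. The traits, $P$ and $w$ are unknown.

In a **selection model**, $Y_i=Y(U_i)$. Any noise in the label can be included in $U_i$. The label may thus cause links, share hidden causes with them, or both.

In an **influence model**, the labels are drawn after the network, according to

$$P(Y_1=y_1,\dots,Y_n=y_n\mid A,U_1,\dots,U_n)\propto\exp\Big\{\sum_i h(U_i)y_i+\sum_{i<j}a_{ij}\,\omega(y_i,y_j)\Big\}, \tag{2.2}$$

where $\omega(y,y')=\theta(y+y')+Jyy'$. Here $J$ measures contagion and $\theta$ measures the effect of having a neighbor. The same unobserved trait enters $h$ and $w$, so latent homophily is allowed. We use the following conditions.

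**(C1)** The function $h$ is bounded, and $M^{-1}\le w\le M$ for some $M\ge 1$.

**(C2)** $J\ne0$ and $|J|\neq|\theta|$.

**(C3)** There is a variable $C=C(U)$ with finitely many values such that at least one of $h$ and $w$ depends on the traits only through $(X,C)$.

Neither $C$ nor its number of values needs to be known. For example, (C3) allows an arbitrary latent space for the links together with a discrete random effect in the labels. It also allows latent communities together with a continuous random effect that is correlated with them.

An **NLR model** with interaction $\omega$ is a selection model in which $U=(\Xi,Y)$, the predictor is a function of $\Xi$, and

$$P(Y=y\mid\Xi)\propto e^{y\beta(\Xi)},\qquad w\{(\xi,y),(\xi',y')\}=\kappa(\xi,\xi')\,e^{\omega(y,y')}. \tag{2.3}$$

Here $\beta$ is bounded, and the similarity $\kappa$ is bounded away from zero and infinity. Take $\Xi=X$, a linear $\beta$, and $\log\kappa$ affine in a similarity score. To first order in $1/n$, this is the undirected version of the bounded-degree model of Zhang et al. (2020). Their homophily, heterophily and core-periphery scenarios correspond to $J>|\theta|$, $J<-|\theta|$ and $\theta>|J|$. All three satisfy (C2) when $J\neq0$.

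### 2.2. The census of small components

A *pattern* $F$ is a finite tree $T=(V,E)$ with a root $o$, together with a set $B_v\subset\mathbb R^p\times\{-1,1\}$ for each $v\in V$. Each $B_v$ is the product of a half-open box, with rational or infinite endpoints, and a set of labels. There are countably many patterns. Let $n\hat t(F)$ count the isomorphisms $\iota$ from $T$ onto a connected component of the network such that $(X_{\iota(v)},Y_{\iota(v)})\in B_v$ for all $v$.

Define $\lambda(u)=\int w(u,u')P(du')$ and $\nu=e^{-\lambda}P$. For traits $(u_v)_{v\in V}$, write $x_v=X(u_v)$, $h_v=h(u_v)$ and $w_T=\prod_{vv'\in E}w(u_v,u_{v'})$. Appendix B shows that $\hat t(F)$ converges in probability to a limit $t(F)$. We call $t$ the *census*. In a selection model,

$$t(F)=\int\prod_v I\{(x_v,Y(u_v))\in B_v\}\,w_T\,d\nu^V. \tag{2.4}$$

In an influence model,

$$t(F)=\int\sum_{y\in\{-1,1\}^V}\prod_v I\{(x_v,y_v)\in B_v\}\,\frac{\exp\{\sum_vh_vy_v+\sum_{vv'\in E}\omega(y_v,y_{v'})\}}{Z_T(h)}\,w_T\,d\nu^V, \tag{2.5}$$

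where the partition function $Z_T(h)$ is the sum of the numerator over all $y$. Proportional censuses give the same law for a node's component, conditional on that component being small.

Let $FF'$ be the pattern obtained by merging the roots of $F$ and $F'$ and intersecting their root sets. Integrating out the nonroot traits in (2.4) gives $t(F)=\int g_F\,d\nu$, where $g_F\ge0$ and $g_{FF'}=g_Fg_{F'}$. Every selection model therefore satisfies

$$\{t(F_0F_jF_k)\}_{1\le j,k\le m}\ \text{ is positive semidefinite for all } m \text{ and all patterns } F_0,\dots,F_m. \tag{2.6}$$

### 2.3. Asymptotic results

Our main result identifies the influence models that satisfy the same inequalities.

**Theorem 1.** *Let $t$ be the census of an influence model satisfying (C1)–(C3). The following statements are equivalent.*

1. *The census $t$ satisfies (2.6).*
2. *It is proportional to the census of a selection model.*
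3. *It is proportional to the census of an NLR model with the same interaction $\omega$.*
4. *There are an integer $r\ge1$, a finite measure $\nu_*$ on $\Omega$, and a symmetric kernel $\kappa$, bounded away from zero and infinity, such that*

$$\int f\,w_T\,d\nu^V=\int f\,Z_T(h)^r\,\kappa_T\,d\nu_*^V \tag{2.7}$$

*for every tree $T$ and every bounded Borel function $f$ of $(x_v,h_v)_{v\in V}$.*

Appendix A proves Theorem 1. We call an influence model *reversible* if these statements hold. Statement (2) places no structural restriction on the selection model, yet it forces the multiplicative form (2.3). Statement (4) gives the mechanism. The network must favor each tree in proportion to a positive integer power of its partition function, as if it had been formed from $r$ hidden copies of the labels.

The theorem leads to a test. Enumerate all patterns as $F_1,F_2,\dots$. Let $m_n$ be the largest $m\le\log n$ such that each of $F_1,\dots,F_m$ has at most $\sqrt{\log n}$ nodes. Reject selection if, for some $l\le m_n$, the matrix $\{\hat t(F_lF_jF_k)\}_{j,k\le m_n}$ has an eigenvalue below $-n^{-1/4}$.

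**Theorem 2.** *As $n\to\infty$, (1) the rejection probability tends to zero under every selection model, and (2) under an influence model satisfying (C1)–(C3), it tends to one if the model is not reversible, and to zero if it is.*

Appendix B proves Theorem 2. The test requires no knowledge of $P$, $w$, $h$ or $\omega$. The next result, also proved in Appendix B, shows that reversibility is rare.

**Corollary 1.** *Fix $(P,w,h)$ satisfying (C1) and (C3), with $h$ not almost surely constant, and consider interactions satisfying (C2). (1) For each $\theta$, at most countably many values of $J$ give a reversible model. (2) The model is not reversible if*

$$\sup_{u,u',v}\log\frac{w(u,v)}{w(u',v)}<2\min(|\theta+J|,|\theta-J|).$$

The exception does occur. Given an NLR model, define its *twin* as follows. Generate the traits, labels and network from (2.3), and treat these labels as part of the unobserved trait. Then draw the observed labels from (2.2), with

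$$h(\xi)=\beta(\xi)-\tfrac12\{\lambda(\xi,1)-\lambda(\xi,-1)\}. \tag{2.8}$$

The twin is an influence model, and its observed labels have no effect on its links. Put $\Delta=\{e^J\cosh(2\theta)-e^{-J}\}/2$.

**Theorem 3.** *(1) Every NLR model has the same census as its twin. (2) If $|\Delta|\sup\kappa<1$, then any test based on the full observed data whose rejection probability tends to one under the twin also has rejection probability tending to one under the NLR model.*

Appendix C proves Theorem 3. Part (2) covers networks with a giant component. For example, if $\theta=0$, $\beta=0$ and $\kappa$ is constant, its condition is $d\tanh|J|<1$, where $d$ is the mean degree.

## 3. Illustrative Examples

We illustrate the results by exact calculation. Let $\theta=0$, let $h\neq0$ be constant, and put $\varphi=\operatorname{artanh}(\tanh J\tanh h)\ne0$. Let $t_k$ be the census of a star with $k$ unrestricted leaves whose center has label 1. Then

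$$t_k=\frac{e^{h+k\varphi}}{2\cosh(h+k\varphi)}\int L^k\,d\nu,\qquad L(u)=\int w(u,u')\nu(du'). \tag{3.1}$$

By (2.6), selection requires $t_0t_2\ge t_1^2$.

**MODEL 1. (HOMOGENEOUS NETWORK)** If $w$ is constant, the integral in (3.1) is geometric in $k$. The first factor is strictly log-concave, so $t_0t_2<t_1^2$. Components with at most three nodes reveal the influence.

**MODEL 2. (HETEROGENEOUS NETWORK)** If $L$ is not constant, the integral is strictly log-convex. For small $J$, the inequality $t_0t_2\ge t_1^2$ then holds, so latent heterogeneity hides the influence from this comparison. By Corollary 1, some other inequality in (2.6) fails for all but countably many $J$.

**MODEL 3. (TWIN OF AN NLR MODEL)** Let the trait be a hidden label $\sigma$, with $w\propto e^{J\sigma\sigma'}$ and $\nu(\sigma)\propto e^{h\sigma}$. Then $L(\sigma)\propto e^{\varphi\sigma}$, and the integral in (3.1) is $\cosh(h+k\varphi)$ times a geometric sequence. It cancels the logistic denominator exactly. Theorem 1 says that, under (C1)–(C3), a cancellation of this kind is necessary for all the inequalities (2.6) to hold.

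## 4. Conclusion

Under (C1)–(C3), autologistic influence can be separated from selection in one sparse network unless its small components are those of an NLR model. In this setting, the NLR model plays the role that the Gaussian model plays in linear causal discovery. One consequence is that a good fit of the NLR model is not, by itself, evidence that labels cause links.

Three questions remain. First, we do not know whether Theorem 1 holds without (C3), and we have not treated directed networks or more than two classes. Second, the characterization concerns the census. Outside the setting of Theorem 3(2), the giant component of a reversible model may carry further evidence. Third, Theorem 2 establishes consistency only. Small components are rare when the mean degree is large, so a practical test should also use the giant component.

## Appendix

### Appendix A: Proof of Theorem 1

The implication (3)⇒(2) is immediate, and (2)⇒(1) was shown in Section 2.2. Steps 1–5 prove (1)⇒(4), and Step 6 proves (4)⇒(3).

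Define $D(R)>0$ and $\varphi(R)$ by $\sum_{y'}e^{\omega(y,y')+Ry'}=D(R)e^{y\varphi(R)}$, for $y=\pm1$. Then

$$\varphi(R)=\theta+\operatorname{artanh}\{\tanh J\tanh(R+\theta)\},\qquad 0<|\varphi'|\le\tanh|J|.$$

For a rooted tree and $\eta\in\mathbb R^V$, define the *cavity fields* of $\eta$ by $H_v=\eta_v+\sum_{v'}\varphi(H_{v'})$, where the sum is over the children of $v$. Summing out labels from the leaves upward gives

$$Z_T(\eta)=2\cosh(H_o)\prod_{v\ne o}D(H_v). \tag{A.1}$$

If $\varphi(h)=0$ almost surely, then $h$ is constant and $Z_T(h)=2\cosh(h)D(h)^{|E|}$. In this case (2.7) holds with $r=1$, $\nu_*=\nu/(2\cosh h)$ and $\kappa=2\cosh(h)w/D(h)$. We exclude this case in Steps 1–5.

**Lemma 1.** *Let $R$ be real-analytic on $\mathbb R$ and equal, for large $\zeta$, to a convergent power series in $e^{-\delta\zeta}$, where $\delta>0$. Let $m$ be a finite complex measure with compact support in $\mathbb R^2$. If $\Psi(\zeta)=\int e^{a\zeta+bR(\zeta)}m(da,db)$ vanishes at all large integers, then it vanishes on $\mathbb R$.*

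*Proof.* Expand $e^{bR(\zeta)}$ in powers of $e^{-\delta\zeta}$. By Cauchy's estimate, the coefficients grow at most geometrically, uniformly for bounded $b$. Hence, for a large integer $k_0$ and all $\zeta\ge k_0$, we have $\Psi(\zeta)=\int\rho^{\zeta-k_0}\gamma(d\rho)$, where $\gamma$ is a finite complex measure on a bounded interval $(0,\rho_0]$. All moments of $\gamma$ vanish, so $\gamma=0$. Thus $\Psi=0$ on $[k_0,\infty)$, and then on $\mathbb R$ by analyticity. ∎

STEP 1. We construct neighbors whose labels are effectively fixed.

Give the traits $(u_0,\dots,u_N)$ of a star with $N$ leaves the probability law proportional to $\nu(du_0)\prod_{j\ge1}w(u_0,u_j)\nu(du_j)$. Denote the normalizing constant by $z_N$, and put $H^N=h(u_0)+\sum_{j\ge1}\varphi(h(u_j))$.

Then $|H^N|\to\infty$ in probability. This is clear if $\varphi(h)$ is a nonzero constant. Otherwise, given $u_0$, the leaves are independent, and each can be generated as a draw from $\nu/\nu(\Omega)$ with probability $M^{-2}$. Condition on which leaves are such draws and on the traits of the others. The central limit theorem then shows that the probability of any interval of fixed length tends to zero, uniformly in its location.

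Choose a sign $y^*$ and a subsequence along which $y^*H^N>0$ has probability at least $1/3$. Along it, the functions

$$\ell_N(u)=E\{w(u,u_0)I(y^*H^N>0)\}$$

take values in $[1/(3M),M]$. By weak compactness and Mazur's lemma, finite convex combinations of them, with all indices tending to infinity, converge in $L^2(\nu)$ to a function $\ell$ with the same bounds. Define

$$c=\theta+y^*J,\qquad \alpha=c^{-1}\log\ell,\qquad \nu^\circ=e^{-\alpha h}\nu .$$

By (C2), $c\ne0$, so $\alpha$ is bounded. Write $\alpha_v=\alpha(u_v)$.

Take a pattern on $T$ that requires every label to be 1 and the vector of predictors to lie in a product of boxes $B$. Join each $v$ to the centers of $k_v$ stars. Require these centers to have label $y^*$, and impose no other restriction on the stars. Divide the census of this pattern by $z_N$ for each star of size $N$.

After the labels of its leaves are summed out, a center has field $H^N$. Its label therefore equals the sign of $H^N$ with probability tending to one. A neighbor whose label is fixed at $y^*$ adds $c$ to the field at $v$. Now replace every star by the convex combination above. The resulting nonnegative combinations of census values converge to

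$$\int I(x\in B)\,\frac{\exp\{\sum_v(h_v+s_v+s_v\alpha_v)+|E|\,\omega(1,1)\}}{Z_T(h+s)}\,w_T\,d\nu^V,\qquad s_v=ck_v. \tag{A.2}$$

Property (2.6) persists when $F_0$ is replaced by a nonnegative combination of patterns and the $F_j$ by linear combinations. Let $F_0$ be the pattern on $T$ with its stars at the nonroot nodes, and let $F_j$ be a root joined to $j$ stars. It follows that (A.2), as a sequence $(q_k)$ in $k=k_o\ge0$, is *positive definite*, meaning that all matrices $(q_{j+k})_{0\le j,k\le m}$ are positive semidefinite.

STEP 2. We show that positive definiteness forces the complex singularities of $1/Z_T$ to cancel.

Disintegrate $\nu=\int\nu_x\,\mu(dx)$ over the predictor. For $x=(x_v)$, write $\nu_x^V=\bigotimes_v\nu_{x_v}$. Fix $s\in\{0,c,2c,\dots\}^V$ with $s_o=0$, and let $H_v$ be the cavity fields of $h+s$. Let $m$ be the image under $(\alpha_o,H_o)$ of the measure

$$e^{\sum_vh_v}\prod_{v\ne o}\frac{e^{s_v\alpha_v}}{D(H_v)}\;w_T\,d\nu_x^V .$$

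It has compact support. Put

$$G(z)=\int\frac{e^{az}}{2\cosh(z+H)}\,m(da,dH).$$

Multiplication by a positive geometric sequence preserves positive definiteness, and $B$ in (A.2) is arbitrary. Testing against rational vectors therefore shows that $\{G(ck)\}_{k\ge0}$ is positive definite for almost every $x$.

The function $G$ is holomorphic outside bounded horizontal segments at the heights $\pi/2+\pi\mathbb Z$. For a large integer $k_0$ and $\operatorname{Re}\zeta\ge k_0$,

$$G(c\zeta)=\sum_{j\ge0}(-1)^j\int e^{ca\zeta-(2j+1)\{|c|\zeta+\operatorname{sgn}(c)H\}}\,dm=\int\rho^\zeta\,\gamma(d\rho),$$

where $\rho^{k_0}\gamma$ is a finite signed measure on a bounded interval $(0,\rho_0]$. Positive definiteness gives $\int q(\rho)^2\rho^{2k_0}\gamma(d\rho)\ge0$ for every real polynomial $q$. By the Weierstrass theorem, $\gamma\ge0$.

Landau's theorem states that if the Laplace transform of a positive measure has a finite abscissa of convergence, then it is singular at that real point (Widder (1941), Chapter II, Theorem 5b). Because $G$ has no real singularity, the last integral converges everywhere. Hence $G$ extends to an entire function.

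Write $\mathrm i=\sqrt{-1}$. In the strip $|\operatorname{Im}z-\pi/2|<\pi$, the function $G$ differs by a holomorphic function from

$$\frac1{2\mathrm i}\int\frac{e^{a(\mathrm i\pi/2-H)}}{z+H-\mathrm i\pi/2}\,m(da,dH).$$

This Cauchy transform therefore extends to an entire function. It vanishes at infinity, so it is zero. The underlying measure in $H$ then has zero moments and is itself zero. Thus, for almost every $x$, every such $s$, and every bounded Borel $f$,

$$\int f(H_o)\,e^{\alpha_o(\mathrm i\pi/2-H_o)}\,e^{\sum_vh_v}\prod_{v\ne o}\frac{e^{s_v\alpha_v}}{D(H_v)}\;w_T\,d\nu^V_x=0. \tag{A.3}$$

For $R\in\mathbb R$, define the operator

$$(K_Rf)(u)=e^{-\alpha(u)\varphi(R)}\int w(u,u')e^{\alpha(u')R}f(u')\,\nu^\circ(du').$$

Let $E^\circ$ denote expectation under the normalized $\nu^\circ$, or under its square. Steps 3 and 4 treat the two cases of (C3). Each constructs a $\sigma$-field $\mathcal G\supset\sigma(X,h)$ such that

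$$\text{every }K_R\text{ preserves bounded }\mathcal G\text{-measurable functions, and }\ E^\circ(e^{\mathrm i\pi\alpha/2}\mid\mathcal G)=0. \tag{A.4}$$

STEP 3. Suppose that $h$ is a function of $(X,C)$.

Fix $x$ for which (A.3) holds. Each $h_v$ then has finitely many possible values. Number the nodes $0,\dots,N$ so that parents precede their children. For $v\ge1$, write $s_v=c\zeta_v$, and allow $\zeta_v=\infty$ by extending $\varphi$ continuously to $\pm\infty$.

Set $\zeta_v=k_v\in\{0,1,\dots\}$ for $1\le v\le j$, and $\zeta_v=\infty$ for $v>j$. Then $H_o$ is a function of $(h_0,\dots,h_j)$. Call $(k_1,\dots,k_j)$ *separating* if this function is injective. The empty tuple is separating.

If $(k_1,\dots,k_{j-1})$ is separating, then so is $(k_1,\dots,k_j)$ for all large $k_j$. Indeed, two vectors that differ before coordinate $j$ remain separated by continuity. Two vectors that differ only at coordinate $j$ are separated because $\varphi$ is strictly monotone and the ancestors of node $j$ have finite fields.

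Fix a possible vector $(h_v)$, and put

$$\Psi(\zeta_1,\dots,\zeta_N)=\int\prod_v I\{h(u_v)=h_v\}\,e^{\alpha_o(\mathrm i\pi/2-H_o)+\sum_{v\neq o}c\zeta_v\alpha_v}\,w_T\,d\nu^V_x .$$

Taking $f$ in (A.3) to be the indicator of a point shows that $\Psi$ vanishes at every separating $N$-tuple. Lemma 1 applies in each variable, with $\delta=2|c|$. By backward induction on $j$, we get $\Psi(k_1,\dots,k_j,\zeta_{j+1},\dots,\zeta_N)=0$ for every separating $j$-tuple and all real $\zeta_{j+1},\dots,\zeta_N$. The case $j=0$ gives $\Psi\equiv0$.

Given real numbers $R_v$, for $v\ne o$, choose the $\zeta_v$ so that $H_v=R_v$. With $\bar v$ denoting the parent of $v$, the exponent in $\Psi$ becomes

$$\frac{\mathrm i\pi}{2}\alpha_o+\sum_{v\ne o}\{\alpha_vR_v-\alpha_{\bar v}\varphi(R_v)\}-\sum_v\alpha_vh_v .$$

Multiply by $\prod_vf_v(x_v,h_v)$, with each $f_v$ bounded and Borel. Sum over $(h_v)$ and integrate over $x$. This gives $\int e^{\mathrm i\pi\alpha/2}g\,d\nu^\circ=0$ for every function $g$ obtained from bounded Borel functions of $(X,h)$ by finitely many multiplications and applications of the $K_R$. Let $\mathcal G$ be generated by these functions. The functional monotone class theorem gives both parts of (A.4).

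STEP 4. Suppose instead that $w$ depends on the traits only through $\tau=(X,C)$. Then so does $\alpha$.

A *branch* $S$ is a rooted tree with a box $B_v\subset\mathbb R^p$, as in Section 2.2, and a shift $s_v\in\{0,c,2c,\dots\}$ at every node, including the root. Let $H_v$ be the cavity fields of $h+s$. Let $\psi^S_\tau$ be the image under $\varphi(H_o)$ of the measure

$$e^{-\alpha(\tau)\varphi(H_o)}\,w(\tau,u_o)\prod_v\frac{I(x_v\in B_v)e^{h_v+s_v\alpha_v}}{D(H_v)}\;w_T\,d\nu^V .$$

Call $(x,j)$ and $(x,j')$ *equivalent* if $\psi^S_{x,j}=\psi^S_{x,j'}$ for all $S$. Number the values of $C$, and let $\bar C$ be the smallest value equivalent to $C$ at $X$. It is measurable because there are countably many branches. Put $\mathcal G=\sigma(X,\bar C,h)$.

We use the following fact. Fix $x$, and suppose that compactly supported complex measures $m_j$ satisfy

$$\sum_jm_j*\psi_{x,j}^{S_1}*\cdots*\psi_{x,j}^{S_k}=0\quad\text{for all }k\ge0\text{ and all }S_1,\dots,S_k. \tag{A.5}$$

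Then the $m_j$ sum to zero over each equivalence class. To see this, take Laplace transforms at a real point $\zeta$. Outside a discrete set of $\zeta$, inequivalent values of $j$ have distinct vectors $\{\hat\psi^S_{x,j}(\zeta)\}_S$. A polynomial in finitely many coordinates then isolates any one class. The transform of the sum over that class thus vanishes outside a discrete set, and hence everywhere.

Let $m^\circ_{x,j}$ be the image under $h$ of $I(C=j)e^{h-\alpha h}\nu_x$. Integrate (A.3) over boxes for the nonroot predictors. For almost every root predictor $x$, this gives (A.5) with $m_j=e^{\mathrm i\pi\alpha(x,j)/2}m^\circ_{x,j}$. The second part of (A.4) follows.

For the first part, let $\tau$ and $\tau'$ be equivalent, and define

$$d_{x,j}(R)=\big\{w(\tau,(x,j))e^{-\alpha(\tau)\varphi(R)}-w(\tau',(x,j))e^{-\alpha(\tau')\varphi(R)}\big\}e^{\alpha(x,j)R}.$$

Apply $\psi^S_\tau=\psi^S_{\tau'}$ to a branch with root shift $s$, an arbitrary root box, and subbranches $S_1,\dots,S_k$. Because $\varphi$ is injective and $D>0$, we obtain, for almost every $x$ and all $s\in\{0,c,2c,\dots\}$,

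$$\sum_jd_{x,j}(H+s)\,n_j(dH)=0,\qquad n_j=m^\circ_{x,j}*\psi_{x,j}^{S_1}*\cdots*\psi_{x,j}^{S_k}.$$

Take densities with respect to $\sum_jn_j$, and apply Lemma 1 at almost every $H$. This yields $\sum_jd_{x,j}(R)n_j=0$ for every real $R$, which is (A.5) with $m_j=d_{x,j}(R)m^\circ_{x,j}$. Therefore $K_Rf(\tau)=K_Rf(\tau')$ for every bounded $\mathcal G$-measurable $f$. Thus $K_Rf$ is a function of $(X,\bar C)$, and (A.4) holds.

STEP 5. We deduce (2.7) from (A.4) and the symmetry of $w$.

Using regular conditional distributions, define the Laplace transforms

$$\Phi_u(R)=E^\circ(e^{R\alpha}\mid\mathcal G)(u),\qquad \Gamma_{uu'}(R,H)=E^\circ\{w(u,u')e^{R\alpha(u)+H\alpha(u')}\mid\mathcal G\otimes\mathcal G\}.$$

They are entire, and positive for real arguments. For bounded $\mathcal G$-measurable $f$ and $g$, (A.4) gives

$$\iint f(u)g(u')\,w(u,u')\,e^{R\alpha(u)+H\alpha(u')}d\nu^\circ d\nu^\circ=\int fe^{\{R+\varphi(H)\}\alpha}K_Hg\,d\nu^\circ=\int f\,\Phi\{R+\varphi(H)\}K_Hg\,d\nu^\circ .$$

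This proves the first equality below, and the symmetry of $w$ proves the second:

$$\Gamma_{uu'}(R,H)=\Phi_u\{R+\varphi(H)\}\,\Gamma_{uu'}\{-\varphi(H),H\}=\Phi_{u'}\{H+\varphi(R)\}\,\Gamma_{uu'}\{R,-\varphi(R)\}. \tag{A.6}$$

By continuity, for almost every $(u,u')$ they hold for all real $(R,H)$. The partition function of a single edge has two factorizations of the same shape:

$$Z_2(R,H)=2\cosh\{R+\varphi(H)\}D(H)=2\cosh\{H+\varphi(R)\}D(R). \tag{A.7}$$

Apply $\partial_R\partial_H\log$ to (A.6) and to (A.7), and divide the results, using $\varphi'\ne0$. With $r_u=\cosh^2\cdot(\log\Phi_u)''$, we obtain

$$r_u\{R+\varphi(H)\}=r_{u'}\{H+\varphi(R)\}.$$

Since $\varphi$ is a contraction, the map $(R,H)\mapsto(R+\varphi(H),H+\varphi(R))$ is onto $\mathbb R^2$. Hence $r_u$ is a constant function, with the same value $r$ for almost every $u$. Integrating twice gives

$$\Phi_u(R)=e^{b(u)R}\cosh^rR,\qquad b=E^\circ(\alpha\mid\mathcal G). \tag{A.8}$$

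The identity $\Phi_u'/\Phi_u=b(u)+r\tanh$ extends meromorphically to $\mathbb C$. Comparing residues shows that $r$ is the order of vanishing of $\Phi_u$ at $\mathrm i\pi/2$. By (A.4), $r$ is a positive integer.

Consider the ratio $\Gamma_{uu'}(R,H)e^{-b(u)R-b(u')H}/Z_2(R,H)^r$. The first factorizations in (A.6) and (A.7) show that it does not depend on $R$. The second factorizations show that it does not depend on $H$. Its value $\kappa_0(u,u')=\Gamma_{uu'}(0,0)/Z_2(0,0)^r$ is symmetric and bounded away from zero and infinity. Setting $R=-\varphi(H)$ gives, for bounded $\mathcal G$-measurable $g$ and almost every $u$,

$$K_Hg(u)=\{2D(H)\}^r\int\kappa_0(u,u')e^{-b(u)\varphi(H)+b(u')H}g(u')\,\nu^\circ(du'). \tag{A.9}$$

Let $\eta\in\mathbb R^V$ be a constant vector with cavity fields $H_v$. Then

$$\sum_v\eta_v\alpha_v=H_o\alpha_o+\sum_{v\ne o}\{H_v\alpha_v-\varphi(H_v)\alpha_{\bar v}\}.$$

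Take $f=\prod_vf_v(x_v,h_v)$. Apply (A.9) from the leaves upward, (A.8) at the root, and then (A.1). The result is

$$\int f\,e^{\sum_v\eta_v\alpha_v}w_T\,d(\nu^\circ)^V=2^{r(|V|-2)}Z_T(\eta)^r\int f\,e^{\sum_v\eta_vb(u_v)}(\kappa_0)_T\,d(\nu^\circ)^V .$$

Partition the range of $h$ into short intervals. Apply this identity on each product cell, with $\eta$ a point of that cell. Sum over the cells and let the mesh tend to zero. This proves (2.7) with $\kappa=4^r\kappa_0$ and $\nu_*=2^{-r}e^{bh}\nu^\circ$, first for product functions $f$ and hence for all bounded Borel $f$.

STEP 6. Assume (4), and substitute (2.7) into (2.5). One factor $Z_T$ cancels. Expand the remaining $r-1$ factors as sums over hidden labels. Put $\xi=(u,\sigma_1,\dots,\sigma_{r-1})$ and define

$$\nu'(du,\sigma,y)=e^{h(u)(y+\sum_j\sigma_j)}\nu_*(du),\qquad w'=\Big\{\kappa(u,u')\prod_je^{\omega(\sigma_j,\sigma_j')}\Big\}e^{\omega(y,y')}.$$

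Then $t$ has the form (2.4) with $(\nu',w')$ in place of $(\nu,w)$, and $w'$ has the form (2.3).

It remains to obtain $\nu'$ from a probability law. We use the duality familiar from Bollobás, Janson and Riordan (2007). Let $\lambda'_0=0$ and $\lambda'_{k+1}=\int w'(\cdot,v)e^{\lambda_k'(v)}\nu'(dv)$. Define $\lambda_k$ in the same way from $(\nu,w)$. By induction, $\lambda_k\le\lambda$.

Expanding the exponentials expresses $\int e^{\lambda'_k}d\nu'$ as a sum of the integrals $\int w'_T\,d\nu'^V$, with nonnegative coefficients that do not depend on the model. These integrals equal $\int w_T\,d\nu^V$. Therefore

$$\int e^{\lambda'_k}d\nu'=\int e^{\lambda_k}d\nu\le\int e^\lambda d\nu=1 .$$

Thus $\lambda'_k$ increases to a limit $\lambda'\le\sup w'$, which satisfies $\lambda'=\int w'e^{\lambda'}d\nu'$. Put $m=\int e^{\lambda'}d\nu'$. The trait law $e^{\lambda'}\nu'/m$ and the kernel $mw'$ define a selection model with degree function $\lambda'$ and census $t/m$. The log odds of $y$ given $\xi$ are bounded, so this is an NLR model. ∎

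### Appendix B: Proofs of Theorem 2 and Corollary 1

STEP 1. We prove the convergence of $\hat t$. Consider either kind of model, with $w\le M$ and $M\ge1$. Let $F$ have $k$ nodes, and let $n\ge4Mk$.

Fix $k$ nodes of the network and their traits. They carry the edges of $T$ with probability $n^{1-k}w_T$. They have no other edge with probability

$$\prod_{vv'\notin E}\Big\{1-\frac{w(u_v,u_{v'})}n\Big\}\Big[\int\prod_v\Big\{1-\frac{w(u_v,u)}n\Big\}P(du)\Big]^{n-k}=e^{-\sum_v\lambda(u_v)}+O\Big(\frac{k^2M^2}n\Big).$$

In an influence model, given the traits and the network, different components have independent labels, each governed by (2.2) on that component. In both kinds of model, therefore, $E\hat t(F)=t(F)+O(k^2M^{k+2}/n)$.

Two maps counted by $\hat t(F)$ have images that are disjoint or equal. By the same calculation, the disjoint pairs contribute $t(F)^2+O(k^2M^{2k+2}/n)$ to $E\hat t(F)^2$. The equal pairs contribute at most $k!\,E\hat t(F)/n$. Hence, for a universal constant $c_0$,

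$$E\{\hat t(F)-t(F)\}^2\le(c_0Mk)^{c_0k}/n. \tag{B.1}$$

STEP 2. The test uses at most $(\log n)^3$ patterns, each with at most $3\sqrt{\log n}$ nodes. By (B.1), the sum of their mean squared errors is at most $n^{-1+o(1)}$. With probability tending to one, every matrix in the test is thus within $n^{-1/4}$ of its census version in operator norm.

If (2.6) holds, the test accepts on this event. If (2.6) fails, some fixed matrix has a negative eigenvalue. Since $m_n\to\infty$, it is eventually a principal submatrix of one of the census matrices, and the test rejects. Theorem 2 now follows from Theorem 1.

STEP 3. We prove Corollary 1. Since $h$ is not constant, $\varphi(h)$ is not almost surely zero. Steps 1–5 of Appendix A thus apply to any reversible model.

By (A.8), the conditional law of $\alpha$ given $\mathcal G$ is that of $b$ plus a sum of $r\ge1$ independent signs. Hence $\log\ell=c\alpha$ has essential oscillation at least $2|c|$. A bound on $w(u,v)/w(u',v)$ passes to $\ell_N(u)/\ell_N(u')$, and then to $\ell(u)/\ell(u')$ almost everywhere. This proves part (2).

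For part (1), write $q=(x,h_q)$ for a value of $(X,h)$, and disintegrate $\nu=\int\nu_q\,\varrho(dq)$. Put

$$L(u,q)=\int w(u,u')\nu_q(du'),\qquad\Lambda_{q_0q}(\zeta)=\int L(u,q)^\zeta\,\nu_{q_0}(du).$$

The function $\Lambda_{q_0q}$ is entire, equals one at zero, and does not depend on $\omega$.

Suppose that the model is reversible, and let $\psi(u,q)=e^{-\alpha(u)\varphi(h_q)}L(u,q)$. For bounded Borel $f$, approximating $h$ by step functions expresses $\int\psi(\cdot,q)f(q)\varrho(dq)$ as a limit of sums of functions $K_Rf_R$, with each $f_R$ a function of $(X,h)$. By (A.4), this integral is $\mathcal G$-measurable. Thus, for almost every $q$, the function $\psi(\cdot,q)$ is $\mathcal G$-measurable up to a null set.

If $\varphi(h_q)\neq0$, put $\zeta(u)=\{\mathrm i\pi/2-h(u)\}/\varphi(h_q)$. Then $L^\zeta d\nu=\psi^\zeta e^{\mathrm i\pi\alpha/2}d\nu^\circ$. By (A.4), this measure integrates every bounded function of $(X,h)$ to zero. Consequently, for almost every $(q_0,q)$,

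$$\varphi(h_q)\in\{0\}\cup\big\{(\mathrm i\pi/2-h_{q_0})/\zeta:\Lambda_{q_0q}(\zeta)=0\big\}. \tag{B.2}$$

The set on the right is closed and countable, and does not depend on $J$.

Fix $\theta$, and take a countable dense subset of the reversible values of $J$. Choose $(q_0,q)$, with $h_q\ne-\theta$, such that (B.2) holds throughout that subset. By continuity, (B.2) holds for every reversible $J$. Since $\varphi(h_q)$ is strictly monotone in $J$, part (1) follows. ∎

### Appendix C: Proof of Theorem 3

STEP 1. By (2.8), $\nu(d\xi,\sigma)=e^{h(\xi)\sigma}\nu_0(d\xi)$ for some measure $\nu_0$. In the census (2.5) of the twin, summing over the hidden labels $\sigma$ produces the factor $Z_T(h)$. This cancels the denominator and leaves the census (2.4) of the NLR model.

STEP 2. Let $\mathbb Q$ and $\mathbb P$ be the laws of $(\Xi,A,Y)$ under the NLR model and its twin, where $\Xi$ and $Y$ now denote vectors. They have the same $(\Xi,A)$ marginal. Write $U_i=(\Xi_i,Y_i)$, and put

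$$W=-\sum_i\lambda(U_i)-\sum_{i<j:\,a_{ij}=0}\log\{1-w(U_i,U_j)/n\}.$$

By (2.8), the conditional law of $Y$ given $(\Xi,A)$ under $\mathbb P$ is proportional to $e^W$ times that under $\mathbb Q$. Hence $d\mathbb Q/d\mathbb P=e^{-W}E_{\mathbb Q}(e^W\mid\Xi,A)$.

Let $\tilde w(u,u')=w(u,u')-\lambda(u)-\lambda(u')+\int\lambda\,dP$, and let $S=n^{-1}\sum_{i<j}\tilde w(U_i,U_j)$. Up to an additive constant, $W=S+O(1+n^{-1}\sum_{i<j}a_{ij})$, uniformly in the labels. Under $\mathbb Q$, this error bound is tight. The statistic $S$ has a bounded second moment, because $\tilde w$ has mean zero in each argument. By the conditional Markov inequality, $d\mathbb Q/d\mathbb P$ is tight under $\mathbb Q$ provided that $E_{\mathbb Q}(e^S\mid\Xi)$ is tight.

STEP 3. Let $\varepsilon_i=Y_i-E_{\mathbb Q}(Y_i\mid\Xi_i)$. The coefficient of $yy'$ in $\tilde w$ is $\Delta\kappa$, so

$$S=E_{\mathbb Q}(S\mid\Xi)+l^\top\varepsilon+\tfrac12\varepsilon^\top B\varepsilon,\qquad B_{ij}=\frac{\Delta\kappa(\Xi_i,\Xi_j)}n\,I(i\ne j).$$

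Here $l_i=n^{-1}\sum_{j\ne i}g(\Xi_i,\Xi_j)$, for a bounded function $g$ with mean zero in its second argument. Thus $E\|l\|^2=O(1)$. Moreover, $\operatorname{tr}B=0$ and $\|B\|_F\le|\Delta|\sup\kappa<1$.

Given $\Xi$, the $\varepsilon_i$ are independent, and Hoeffding's lemma gives $E(e^{s\varepsilon_i}\mid\Xi)\le e^{s^2/2}$. Since $S$ is affine in each $\varepsilon_i$, replacing them one at a time by standard normal variables cannot decrease $E_{\mathbb Q}(e^S\mid\Xi)$. Therefore

$$E_{\mathbb Q}(e^S\mid\Xi)\le\det(I-B)^{-1/2}\exp\Big\{E_{\mathbb Q}(S\mid\Xi)+\tfrac12l^\top(I-B)^{-1}l\Big\}.$$

The properties of $B$ keep the determinant factor bounded, and the exponent is tight. Hence $d\mathbb Q/d\mathbb P$ is tight under $\mathbb Q$.

For any event $\mathcal E$ and any $K>0$, we have $\mathbb Q(\mathcal E)\le K\,\mathbb P(\mathcal E)+\mathbb Q(d\mathbb Q/d\mathbb P>K)$. Taking $\mathcal E$ to be the acceptance region of the test, and letting first $n$ and then $K$ tend to infinity, proves part (2). ∎
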